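\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\wn}{w^{(n)}}
\newcommand{\fn}{f^{(n)}}
\newcommand{\pin}{\pi^{(n)}}

\title{On the Mean-Field Limit of Batch-Processing Systems\\ with One or Two Job Types: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the closed batch-processing system of Kar et al., with $n$ clients, proportionally many servers, exponential times and instantaneous batch formation. Their main result states that the system has a mean-field limit with a unique, explicit, globally attractive stationary point, at which the stationary measures concentrate. We give a short, self-contained proof, both for one job type and for two job types of positive probability under preemptive priority, with arbitrary batch sizes. For one type, a single inequality gives both attraction and concentration. For two types, the same inequality shows that the limit is a damped oscillator. Its energy replaces the whole original case analysis, with no eigenvalues and no tracking of trajectories between regions. The energy also yields exponential convergence, which was previously stated only for one type.
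\end{abstract}

\section{Introduction}

A database can save work by merging several queries and executing them together. Large batches save more, but they take longer to fill and may leave servers idle. Kar et al.~\cite{kar} study this tradeoff in a closed queueing system with $n$ clients and $m$ servers. They obtain the throughput of a large system in closed form, which makes the batch size easy to optimize.

Their formula rests on a mean-field theorem with three parts: (i) the scaled Markov chain follows an ordinary differential equation (ODE) over finite times; (ii) the ODE has a unique stationary point, which attracts all trajectories; (iii) the stationary measures converge to that point. The theorem is given for one job type \cite[Theorem~4.1]{kar} and for two types under preemptive priority \cite[Theorem~5.1]{kar}. Most of the work lies in part (ii) for two types. There the ODE is piecewise linear, and the original argument runs through four parameter cases, with subcases according to the positions of the stationary point and of the initial state.

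The contribution of this paper is a proof of both versions from one observation: \emph{making more clients active does not speed up service}, as long as the number of high-priority jobs is held fixed. The drift of the fraction of active clients therefore decreases in that fraction at rate at least $\lambda$, the rate at which a client produces jobs. With one type, this is a contraction. With two types, it is friction: the fraction of high-priority jobs moves like a damped particle in a convex potential. One differentiation shows that its energy decreases, whichever linear piece is in force.

We use no result of \cite{kar} and no mean-field limit theorem. The tools are Gronwall's inequality, Dynkin's formula, Doob's inequality and basic facts on ODEs and weak convergence. For two types we assume that the probability $p$ of a high-priority job satisfies $0<p<1$. We then check that the result persists for $p=0$, and for $p=1$ exactly when the stationary point is still unique. The extension to more than two types in the appendix of \cite{kar} is not treated here.

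Sect.~\ref{sec:related} discusses earlier work and Sect.~\ref{sec:model} sets up the model. Sects.~\ref{sec:one} and~\ref{sec:two} prove the theorem for one and for two types, and Sect.~\ref{sec:conclusion} concludes. The Appendix adds rates of convergence and is not needed for the main proofs.

\section{Related Work}\label{sec:related}

We review first the probabilistic arguments and then the approaches to global attraction.

In the mean-field literature, convergence over finite times goes back to Kurtz~\cite{kurtz}. Our Lemma~\ref{lem:path} is the usual martingale and Gronwall argument for it; see Darling and Norris~\cite{dn}. The passage from global attraction to stationary measures is also standard; see Bena\"im and Le Boudec~\cite{blb}. The proofs in \cite{kar} cite general theorems for these two steps, whereas we write out the few lines needed. For one type we bypass the second step by applying the generator to a square. This is an elementary relative of the generator method of Ying~\cite{ying}, whose general theorem requires a twice differentiable drift. The contraction inequality for one type is already used in \cite{kar}, for part (ii).

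For global attraction with two types, the only earlier argument we know is that of \cite{kar}. It examines the stability of the linear pieces and then follows trajectories from one piece to another. The latter step is delicate, because a trajectory can leave even the piece that contains the stationary point (see the example in Sect.~\ref{sec:remarks}). Among general methods, a common one is the preservation of a partial order, as in Van Houdt~\cite{vh}. Llibre and Zhang~\cite{lz} prove global attraction for continuous planar systems with two linear pieces, both stable. The present system can have three pieces on its state space, one of them with a singular matrix.

Our argument comes instead from nonlinear oscillations. The energy of a Li\'enard equation is a classical Lyapunov function \cite{ls,khalil}, and the limit-point argument that we spell out is LaSalle's \cite{lasalle}. Dai Pra, Fischer and Regoli~\cite{dfr} use a Li\'enard form and a Lyapunov function for the mean-field limit of a spin system. What we add is the observation that the two-type batching ODE is such an oscillator, with positive damping for all batch sizes and service rates.

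\section{Queueing Model and a Pathwise Estimate}\label{sec:model}

There are $n$ clients and $m=\floor{\alpha n}$ servers, where $\alpha>0$ is fixed. An active client submits a job after an exponential time of rate $\lambda>0$ and stays inactive until that job is completed. As soon as $k$ unbatched jobs are present, they form a batch. A server completes a batch at rate $\mu=\mu(k)>0$, which reactivates $k$ clients. In steady state, jobs are completed at the rate at which they are submitted. The throughput is thus $\lambda$ times the mean number of active clients, and the goal is to find the limiting fraction of active clients.

After division by $n$, this model and its two-type version have the following form.
\begin{quote}
(H) The chain $\wn$ lives on a finite subset of $[0,1]^d$. It jumps from $w$ to $w+\ell/n$ at rate $n\beta^{(n)}_\ell(w)$, where $\ell$ ranges over a fixed finite set and the $\beta^{(n)}_\ell$ are bounded uniformly in $n$. Its drift $\fn=\sum_\ell \ell\,\beta^{(n)}_\ell$ is uniformly within $O(1/n)$ of a Lipschitz function $f:\R^d\to\R^d$.
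\end{quote}
Let $L$ be a Lipschitz constant of $f$ for the Euclidean norm. The ODE $\dot w=f(w)$ has a unique solution $w(t)=\Phi_t(w_0)$ from every $w_0\in\R^d$, and $\Phi_t$ is continuous. We write $\pin$ for any stationary measure of $\wn$.

\begin{lemma}\label{lem:path}
Assume \textup{(H)} and fix $T>0$. There are random variables $R_n\ge0$ with $\E R_n=O(n^{-1/2})$, uniformly in the initial law, such that for every $w_0\in\R^d$, possibly random,
\[
\sup_{0\le t\le T}\norm{\wn(t)-\Phi_t(w_0)}\le e^{LT}\norm{\wn(0)-w_0}+R_n .
\]
\end{lemma}

\begin{proof}
By Dynkin's formula, $M(t)=\wn(t)-\wn(0)-\int_0^t\fn(\wn(s))\,ds$ is a martingale. The jumps have size $O(1/n)$ and total rate $O(n)$, so $\E\norm{M(T)}^2=O(1/n)$. Doob's inequality gives $\E\sup_{t\le T}\norm{M(t)}=O(n^{-1/2})$. Subtract the integral equation for $\Phi_t(w_0)$ and apply Gronwall's inequality. This gives the claim with $R_n=e^{LT}\bigl(\sup_{t\le T}\norm{M(t)}+T\max\norm{\fn-f}\bigr)$.
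\end{proof}

\section{Mean-Field Model}\label{sec:one}

With one job type, let $\wn(t)$ be the fraction of active clients. Its transitions are
\[
w\to w-\tfrac1n\ \text{ at rate } n\lambda w,\qquad
w\to w+\tfrac kn\ \text{ at rate } \mu B(w),
\]
where $B(w)=\min\bigl(m,\floor{n(1-w)/k}\bigr)$ is the number of busy servers. Removing the integer parts changes $B$ by at most $1$. Hence (H) holds, with $|\fn-f|\le k\mu/n$, for
\[
f(w)=k\mu\min\Bigl(\alpha,\frac{1-w}{k}\Bigr)-\lambda w .
\]
The following is \cite[Theorem~4.1]{kar}, with an explicit bound added in part (iii).

\begin{theorem}\label{thm:one}
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that $\wn(0)\to w_0\in[0,1]$ in probability. Then, for every $T>0$, $\sup_{0\le t\le T}|\wn(t)-\Phi_t(w_0)|\to0$ in probability.
\item The only zero of $f$ is
\[
w^*=\min\Bigl(\frac{\mu}{\lambda+\mu},\frac{\alpha k\mu}{\lambda}\Bigr),
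\]
and $|\Phi_t(w_0)-w^*|\le e^{-\lambda t}|w_0-w^*|$ for all $w_0$ and all $t\ge0$.
\item We have $\int(w-w^*)^2\,d\pin\le(\lambda+3k\mu)/(2\lambda n)$. In particular, $\pin\to\delta_{w^*}$ weakly.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is immediate from Lemma~\ref{lem:path}.

For part (ii), $f$ is the minimum of the decreasing affine functions $\mu-(\lambda+\mu)w$ and $\alpha k\mu-\lambda w$. Its only zero is therefore the smaller of their zeros. Both slopes are at most $-\lambda$, so
\begin{equation}\label{eq:contract}
(w-w^*)f(w)\le-\lambda(w-w^*)^2 .
\end{equation}
Thus $V=(w-w^*)^2$ satisfies $\dot V\le-2\lambda V$ along solutions.

For part (iii), apply the generator of the chain to the same $V$. By \eqref{eq:contract}, $|w-w^*|\le1$ and $kB(w)\le n$, the result is
\[
2(w-w^*)\fn(w)+\frac{\lambda w}{n}+\frac{k^2\mu B(w)}{n^2}
\le-2\lambda V+\frac{\lambda+3k\mu}{n}.
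\]
The left side has mean zero under $\pin$, which gives the bound.
\end{proof}

\section{The Two Job-Type Case}\label{sec:two}

\subsection{Queueing Model}

Each job is now of type 1 with probability $p$ and of type 2 otherwise. Jobs of type $i$ form batches of size $k_i$, served at rate $\mu_i>0$, and type 1 has preemptive priority. Let $X_1$ count the active clients and $X_2$ the type 1 jobs. The numbers of servers working on the two types are
\[
B_1=\min\Bigl(m,\floor{\frac{X_2}{k_1}}\Bigr),\qquad
B_2=\min\Bigl(m-B_1,\floor{\frac{n-X_1-X_2}{k_2}}\Bigr).
\]
The chain $(X_1,X_2)$ makes the jumps $(-1,1)$, $(-1,0)$, $(k_1,-k_1)$ and $(k_2,0)$ at the respective rates $\lambda pX_1$, $\lambda(1-p)X_1$, $\mu_1B_1$ and $\mu_2B_2$.

\subsection{Mean-Field Formulation: Preemptive Priority}

Put $\wn=(X_1,X_2)/n$, and write $w=(u,x)$ for a point of $\R^2$. The limiting rates at which jobs of the two types are completed are
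\[
d_1(x)=\mu_1\min(k_1\alpha,x),\qquad
d_2(u,x)=\mu_2\min\Bigl(k_2\Bigl(\alpha-\frac{x}{k_1}\Bigr)^{+},\,1-u-x\Bigr),
\]
where $a^+=\max(a,0)$. Removing the integer parts changes $B_1$ and $B_2$ by at most $2$, so (H) holds with
\[
f_1(u,x)=d_1(x)+d_2(u,x)-\lambda u,\qquad f_2(u,x)=\lambda pu-d_1(x).
\]
We use these formulas on all of $\R^2$. Note that $d_1$ is nondecreasing and that $d_2$ is nonincreasing in each argument. In particular, we have the analogue of \eqref{eq:contract}:
\begin{equation}\label{eq:friction}
(u-u')\bigl(f_1(u,x)-f_1(u',x)\bigr)\le-\lambda(u-u')^2 .
\end{equation}
Finally, set
\[
\sigma=1+\frac{\lambda p}{\mu_1}+\frac{\lambda(1-p)}{\mu_2},\qquad
\rho=\frac{\lambda p}{k_1\mu_1}+\frac{\lambda(1-p)}{k_2\mu_2}.
\]
The following is \cite[Theorem~5.1]{kar}. Clearing denominators in \eqref{eq:fixed} gives the formula as printed there.

\begin{theorem}\label{thm:two}
Let $0<p<1$.
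\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that $\wn(0)\to w_0\in[0,1]^2$ in probability. Then, for every $T>0$, $\sup_{0\le t\le T}\norm{\wn(t)-\Phi_t(w_0)}\to0$ in probability.
\item The only zero of $f$ is $w^*=(u^*,x^*)$, where
\begin{equation}\label{eq:fixed}
u^*=\min\Bigl(\frac1\sigma,\frac\alpha\rho\Bigr),\qquad x^*=\frac{\lambda pu^*}{\mu_1},
\end{equation}
and $\Phi_t(w_0)\to w^*$ as $t\to\infty$ for every $w_0\in\R^2$.
\item We have $\pin\to\delta_{w^*}$ weakly.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is immediate from Lemma~\ref{lem:path}. We prove part (ii) in three steps.

\smallskip\noindent\textbf{Step 1: the stationary point.}
The equation $f=0$ says that $d_1(x)=\lambda pu$ and $d_2(u,x)=\lambda(1-p)u$. If $x>k_1\alpha$, then $d_1>0\ge d_2$, which is impossible. For $x\le k_1\alpha$ the two equations become
\[
x=\lambda pu/\mu_1,\qquad \min\bigl(k_2(\alpha-\rho u),\,1-\sigma u\bigr)=0 .
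\]
Their only solution is \eqref{eq:fixed}, and it does satisfy $x^*\le k_1\rho u^*\le k_1\alpha$.

\smallskip\noindent\textbf{Step 2: the energy.}
Define
\[
h(x)=\frac{d_1(x)}{\lambda p},\qquad v=u-h(x),\qquad \varphi(x)=-f_1(h(x),x).
\]
Then $\dot x=\lambda pv$. We regard $v$ as a velocity and $\varphi$ as a restoring force, and take
\[
H(u,x)=\frac{\lambda p}{2}\,v^2+\int_0^x\varphi(s)\,ds .
\]
Along a solution, $h(x(t))$ and $H$ are locally Lipschitz in $t$. For almost every $t$,
\begin{equation}\label{eq:energy}
\dot H=\lambda pv\,\bigl(f_1(u,x)-f_1(h(x),x)\bigr)-\dot x\,\frac{d}{dt}h(x)\le-\lambda^2p\,v^2 .
\end{equation}
Here the first term is bounded by \eqref{eq:friction}, and $\dot x\,\frac{d}{dt}h(x)\ge0$ because $h$ is nondecreasing.

\smallskip\noindent\textbf{Step 3: convergence.}
The function
\begin{equation}\label{eq:force}
\varphi(x)=\lambda(1-p)h(x)-d_2(h(x),x)
\end{equation}
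is nondecreasing, and $\varphi(0)<0<\varphi(1)$. Hence $\int_0^x\varphi\to\infty$ as $|x|\to\infty$, and $H$ has bounded sublevel sets. By \eqref{eq:energy}, every solution $w(t)$ is bounded and $H(w(t))$ decreases to a finite limit.

Let $\bar w=\lim_j w(t_j)$ with $t_j\to\infty$. Then $H(\Phi_s(\bar w))=\lim_jH(w(t_j+s))$ does not depend on $s\ge0$. So \eqref{eq:energy} forces $v\equiv0$ along the solution from $\bar w$. On that solution $x$ is constant, and so is $u=h(x)$. Step 1 now gives $\bar w=w^*$. Being bounded with $w^*$ as its only limit point, $w(t)$ converges to $w^*$.

\smallskip
For part (iii), let $\pi$ be a subsequential weak limit of the measures $\pin$ on the compact set $[0,1]^2$, and put $g(w)=\min(1,\norm{w-w^*})$. Start the chain in $\pin$ and apply Lemma~\ref{lem:path} with $w_0=\wn(0)$. For fixed $T$,
\[
\int g\,d\pin=\E\,g(\wn(T))\le\int g\circ\Phi_T\,d\pin+O(n^{-1/2}).
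\]
Hence $\int g\,d\pi\le\int g\circ\Phi_T\,d\pi$. The right side tends to $0$ as $T\to\infty$, by part (ii) and bounded convergence. Thus $\pi=\delta_{w^*}$.
\end{proof}

In particular, the steady-state throughput divided by $n$ tends to $\lambda u^*$.

\subsection{Degenerate Cases and an Example}\label{sec:remarks}

The statement in \cite{kar} does not specify the range of $p$, so we check the endpoints. Only part (ii) needs attention, since the proofs of (i) and of (ii)$\Rightarrow$(iii) work for every $p$.

\emph{For $p=0$ the theorem holds.} Step 1 is unchanged and gives $x^*=0$. The equation $\dot x=-d_1(x)$ gives $x(t)\to0$. By \eqref{eq:friction} and $|f_1(u^*,x)|\le L|x|$,
\[
\frac{d}{dt}(u-u^*)^2\le-\lambda(u-u^*)^2+L^2x^2/\lambda ,
\]
so $u(t)\to u^*$.

\emph{For $p=1$ it holds if and only if $k_1\alpha(1+\mu_1/\lambda)\ge1$.} We used $p<1$ only to exclude zeros of $f$ with $x>k_1\alpha$. For $p=1$ these zeros are the points with $u=k_1\mu_1\alpha/\lambda$ and $k_1\alpha<x\le1-u$. If the stated inequality holds, there are none and the proof applies. Otherwise there is a segment of zeros, and the uniqueness claim is false.

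Finally, we illustrate why it helps to avoid the linear pieces. Take $k_1=k_2=1$, $\alpha=p=1/2$, $\lambda=3$, $\mu_1=12$ and $\mu_2=2$. Some servers are idle exactly when $u>1/2$, and this piece contains the stationary point, as $u^*=8/15$. Yet $f_1(1/2,0)=-1/2$, so solutions starting just to the right of $(1/2,0)$ leave the piece. An argument by pieces must control such exits and the later returns, whereas \eqref{eq:energy} holds throughout.

\section{Conclusion}\label{sec:conclusion}

The mean-field theorem of Kar et al.\ follows from the monotonicity of the service rates. With one job type, monotonicity makes the squared distance to the stationary point a Lyapunov function, both for the ODE and, up to $O(1/n)$, for the chain. With two types of positive probability under preemptive priority, it makes the energy of an oscillator decrease, and the single inequality \eqref{eq:energy} covers all parameter regimes.

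\appendix
\section{Appendix}

\subsection{Rates of Convergence with Two Job Types}

Adding a small cross term to the energy, a textbook device for damped oscillators \cite{khalil}, makes Theorem~\ref{thm:two} quantitative.

\begin{prop}
Let $0<p<1$. There are constants $C,c>0$, depending only on the model parameters, such that for all $w_0\in[0,1]^2$, $t\ge0$ and $n\ge1$,
\[
\norm{\Phi_t(w_0)-w^*}\le Ce^{-ct}\norm{w_0-w^*},\qquad
\int\norm{w-w^*}\,d\pin\le\frac{C}{\sqrt n}.
\]
\end{prop}

\begin{proof}
Solutions from $[0,1]^2$ stay in one compact sublevel set $K$ of $H$. Put $y=x-x^*$, and note that $h(x^*)=u^*$ and $\varphi(x^*)=0$. Since $p<1$, we have $x^*<k_1\rho u^*\le k_1\alpha$, so $h$ has positive slope near $x^*$. Both terms in \eqref{eq:force} are Lipschitz and nondecreasing. Hence, on any bounded interval,
\[
c_1y^2\le y\varphi(x)\le c_2y^2
\]
for some $c_1,c_2>0$. It follows that on $K$ the quantities $H-H(w^*)$, $v^2+y^2$ and $\norm{w-w^*}^2$ are within constant factors of each other.

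The function $f_1$ is $(\lambda+\mu_2)$-Lipschitz in $u$, and $|\frac{d}{dt}h(x)|\le\mu_1|v|$. Therefore $|\dot v+\varphi(x)|\le\Gamma|v|$ almost everywhere, with $\Gamma=\lambda+\mu_1+\mu_2$. By \eqref{eq:energy}, the function $V=H-H(w^*)+\varepsilon yv$ satisfies
\[
\dot V\le-\lambda p(\lambda-\varepsilon)v^2+\varepsilon\Gamma|yv|-\varepsilon c_1y^2 .
\]
For small $\varepsilon>0$, the right side is a negative definite form in $(|v|,|y|)$, and $V$ is still within constant factors of $\norm{w-w^*}^2$. So $\dot V\le-2cV$ for some $c>0$, which gives the first bound.

Now choose $T$ with $Ce^{-cT}\le1/2$ and start the chain in $\pin$. Lemma~\ref{lem:path} with $w_0=\wn(0)$ gives
\[
\E\norm{\wn(T)-w^*}\le\tfrac12\,\E\norm{\wn(0)-w^*}+O(n^{-1/2}).
\]
The two expectations are equal, and the second bound follows after enlarging $C$.
\end{proof}

\end{document}
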